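# A SQUARE ROOT LAW FOR GRADIENT STRUCTURES OF THE OJA-BROCKETT FLOW

Claude

*Autonomous unpublished manuscript*

The Oja-Brockett flow with positive definite covariance matrix $A$ and weight matrix $D$ is known to be a gradient flow. The known metric has a distortion, relative to the Euclidean one, proportional to the condition number $\kappa$ of $A$. It is shown that, for fixed $D$, the least distortion over all smooth metrics and cost functions on the whole space has exact order $\sqrt\kappa$. For Oja's subspace flow with at least two units it lies between $\sqrt\kappa$ and $\sqrt\kappa+3/2$. For fixed $D$ and at least two units, the relative error in the vector field that global convergence tolerates has exact order $\kappa^{-1/4}$. For the weighted subspace flow with two weights in ratio 2, the order $\kappa$ cannot be improved.

**Keywords:** principal component analysis, neural networks, gradient flows, Riemannian metrics, lower bounds

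## 1. Introduction

A learning rule is much easier to analyze once it is recognized as steepest descent for some cost function. If the Riemannian metric may be chosen freely, however, this says little more than that a strict Lyapunov function exists (Bárta *et al.*, 2012; Surace *et al.*, 2020). Quantitative conclusions, such as the size of the errors that a rule can tolerate, depend on how far the metric is from the Euclidean one. In this paper we determine that distance, as a function of the conditioning of the data, for classical rules of principal component analysis.

The rules of Oja (1982; 1989) lead to the subspace flow

$$\dot X=(I-XX^\top)AX,\qquad X\in\mathbb R^{n\times k},\tag{1}$$

where $A$ is the covariance matrix and $k$ is the number of units. Xu (1993) studied the weighted version

$$\dot X=V(X):=AXD-XDX^\top AX,\tag{2}$$

which extends a flow of Brockett (1991) and is called the Oja-Brockett flow. Throughout, $n\ge2$, $1\le k\le n$, and $A$, $D$ are symmetric positive definite with condition numbers $\kappa$, $\kappa_D$.

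Baldi and Hornik (1991) pointed out that Oja's flow is in general not a Euclidean gradient flow, and Wyatt and Elfadel (1995) found a Lyapunov function for it. Yoshizawa, Helmke and Starkov (2001) proved that (2) is a gradient flow for the metric $\operatorname{tr}(A\Omega_1D\Omega_2^\top)$ and deduced global convergence. Their cost function has recently been studied in great detail by Yoshizawa (2026a; 2026b). Their metric has condition number $\kappa\kappa_D$.

For a general rule and a *prescribed* cost function, Shoji *et al.* (2024) computed the best condition number of a metric at a given point. Brooks and Maas (2024) characterized the existence of a smooth metric when the equilibria are nondegenerate. We optimize over the cost function as well, and we know of no earlier result on this problem for (1) or (2).

Let $K$ be the least possible distortion of a metric for (2), as defined in Section 2. We prove

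$$c\sqrt{\kappa\kappa_D}\le K\le\kappa_D\Big(\sqrt\kappa+\frac32\Big)$$

with an absolute constant $c>0$. For (1) with $k\ge2$ we obtain

$$\sqrt\kappa+1-\frac1{\sqrt\kappa}\le K\le\sqrt\kappa+\frac32 .$$

Thus the dependence on the data in the theorem of Yoshizawa *et al.* can be reduced to its square root, and no further. The upper bound comes from a new quartic cost function, and the lower bounds from explicit closed curves. The same tools show how large a relative error the convergence theorem survives. Section 4 gives examples in which two other well-known flows behave differently.

The exact dependence on $D$ is not determined here. Also, the lower bounds for (2) concern the whole space, as does the convergence theorem. Their proofs use matrices of large norm, and nothing is claimed for a fixed bounded region.

## 2. A Gradient Structure of Small Distortion

Let $\lambda_1\ge\dots\ge\lambda_n$ and $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of $A$ and $D$. Put

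$$s:=\sqrt\kappa,\qquad L:=\kappa_D\big(s+\tfrac32\big),\qquad W:=-V.$$

Norms, adjoints and the gradient $\nabla$ refer to $\langle Y,Z\rangle=\operatorname{tr}(YZ^\top)$ unless stated otherwise.

A *gradient structure* for a vector field $V$ on $\mathbb R^{n\times k}$ consists of a smooth function $f$ and a smooth field $G(X)$ of self-adjoint positive definite operators such that

$$\nabla f=-GV.\tag{3}$$

Equivalently, $V=-\operatorname{grad}f$ for the metric $\langle G\,\cdot,\cdot\rangle$. Its *distortion* and its *anisotropy* are, respectively,

$$\frac{\sup_X\lambda_{\max}(G(X))}{\inf_X\lambda_{\min}(G(X))}\qquad\text{and}\qquad\sup_X\frac{\lambda_{\max}(G(X))}{\lambda_{\min}(G(X))}.$$

Their infima over all gradient structures are denoted by $K$ and $K_0$, so that $1\le K_0\le K$. Rescaling $A$ or $D$ multiplies the field (2) by a positive constant and changes neither number.

We need an elementary fact, cf. (Shoji *et al.*, 2024). Its last assertion is the Kantorovich inequality. Put $\vartheta(x):=2\sqrt x/(x+1)$, which is strictly decreasing for $x\ge1$.

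**Lemma 1.** *Let $w,h$ be vectors in a Euclidean space and $0<a\le b$. The following are equivalent:*

*(i) $\langle h-aw,\,bw-h\rangle\ge0$;*

*(ii) $\|h-\frac{a+b}2w\|\le\frac{b-a}2\|w\|$;*

*(iii) $h=Tw$ for a self-adjoint $T$ with spectrum in $[a,b]$.*

*They imply $\langle h,w\rangle\ge\vartheta(b/a)\|h\|\|w\|$.*

*Proof.* Both (i) and (ii) expand to $(a+b)\langle h,w\rangle\ge\|h\|^2+ab\|w\|^2$, which gives the last assertion. Clearly (iii) implies (ii). For the converse, add to $\frac{a+b}2I$ a suitable multiple of a reflection or of the identity. ■

For a symmetric matrix $B$ let

$$f_B(X):=\tfrac14\operatorname{tr}\big((BXDX^\top)^2\big)-\tfrac12\operatorname{tr}(B^2XD^2X^\top),\qquad W_B:=XDX^\top BX-BXD .$$

Then $\nabla f_B=BW_BD$ and $W_A=W$, and $f_A$ is the cost function of Yoshizawa *et al.* (2001). We compare $W$ with the field for white data,

$$U:=W_I=XD(X^\top X-I),$$

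in the inner product $\langle Y,Z\rangle_D:=\operatorname{tr}(YDZ^\top)$.

**Lemma 2.** *For every $X$ we have $\langle W,U\rangle_D=\langle AU,U\rangle_D$.*

*Proof.* With $S:=XDX^\top$,

$$W-AU=(SA-AS)X.\tag{4}$$

Hence $\langle W-AU,U\rangle_D$ is the trace of the product of the skew-symmetric matrix $SA-AS$ and the symmetric matrix $XD(X^\top X-I)DX^\top$. ■

For the rest of this section we scale $A$ so that $\lambda_1=s$ and $\lambda_n=1/s$. Define

$$a:=1+\frac1{2s},\qquad b:=s+2+\frac1{2s},\qquad \Psi:=\frac1{a\mu_k}\Big(f_{A+I}-\frac12f_A\Big).$$

For $D=I$, the part of $\Psi$ that is linear in $A$ is, up to constants, the reconstruction error of Xu (1993).

**Proposition 1.** *The polynomial $\Psi$ has compact sublevel sets, and everywhere*

$$\langle\nabla\Psi-W,\;LW-\nabla\Psi\rangle\ge0.\tag{5}$$

*Proof.* The quartic part of $a\mu_k\Psi$ is

$$\tfrac18\operatorname{tr}\big((AS)^2\big)+\tfrac12\operatorname{tr}(AS^2)+\tfrac14\operatorname{tr}(S^2)\ge\tfrac14\|S\|^2 .$$

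This proves the first claim.

Put $Y:=U+\frac12W$. Since $W_{A+I}=W+U$, we have

$$a\mu_k\nabla\Psi=HD,\qquad H:=(A+I)Y+\tfrac12W .$$

In terms of $Y$, Lemma 2 reads

$$\langle AY,Y\rangle_D-\langle(A+I)Y,W\rangle_D+\tfrac14\langle(A+2I)W,W\rangle_D=0.\tag{6}$$

The numbers $a-\frac12$ and $b-\frac12$ have sum $\tau:=s+2+s^{-1}$ and product $\frac\tau4(2+s^{-1})$. Therefore

$$\langle H-aW,\,bW-H\rangle_D=-\|(A+I)Y\|_D^2+\tau\langle(A+I)Y,W\rangle_D-\tfrac\tau4(2+s^{-1})\|W\|_D^2 .$$

Adding $\tau$ times (6), we obtain

$$\langle H-aW,\,bW-H\rangle_D=\big\langle(sI-A)(A-s^{-1}I)Y,Y\big\rangle_D+\tfrac\tau4\big\langle(A-s^{-1}I)W,W\big\rangle_D\ge0 .$$

By Lemma 1, at each point $H=TW$, where $T$ is self-adjoint for $\langle\cdot,\cdot\rangle_D$ and has spectrum in $[a,b]$. The operator $Z\mapsto(TZ)D/(a\mu_k)$ is then self-adjoint for $\langle\cdot,\cdot\rangle$. It maps $W$ to $\nabla\Psi$ and has spectrum in $[1,\kappa_Db/a]$. Since

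$$\frac ba=\frac{2s^2+4s+1}{2s+1}<s+\frac32,$$

Lemma 1 gives (5). ■

To obtain a metric that is smooth at the equilibria, we must examine the linearization $J:=\mathrm dW$ there. Let $\mathcal G$ be the compact group of isometries $X\mapsto PXQ^\top$, where $P$ and $Q$ are orthogonal and commute with $A$ and $D$, respectively. It preserves $V$ and $\Psi$. Part (i) of the next lemma is known (Yoshizawa *et al.*, 2001; Yoshizawa, 2026b). We include a proof because its formulas are needed later.

**Lemma 3.** *(i) The set $\mathcal E$ of equilibria of (2) is a finite union of $\mathcal G$-orbits. At each equilibrium, $\ker J$ is the tangent space of the orbit.*

*(ii) There is a smooth field $G_*$ on $\mathcal E$ of self-adjoint operators on $\mathbb R^{n\times k}$, with spectrum in $[1,L]$, such that $G_*J$ is self-adjoint.*

*Proof.* (i) Let $W(X)=0$ and $\Gamma:=X^\top X$. Lemma 2 gives $U=0$, whence $\Gamma D\Gamma=\Gamma D$. So $\Gamma$ commutes with $D$ and $\Gamma^2=\Gamma$. In particular, $X$ is a partial isometry. By (4), $SAS=AS^2$. Thus $A$ commutes with $S^2$, and hence with $S$.

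Choose an orthonormal basis $(u_i)$ of common eigenvectors of $A$ and $S$, with $u_1,\dots,u_r$ spanning the range of $X$. The vectors $v_j:=X^\top u_j$, $j\le r$, are orthonormal. They are eigenvectors of $D$, because $DX^\top=X^\top S$. Complete them to an orthonormal eigenbasis. Then $X=\sum_{j\le r}u_jv_j^\top$, which leaves only finitely many orbits.

In these bases write $A=\operatorname{diag}(\ell_i)$ and $D=\operatorname{diag}(m_j)$. Put $p_i:=\ell_im_i$ for $i\le r$ and $p_i:=0$ otherwise. For $\Omega=(\omega_{ij})$,

$$(J\Omega)_{ij}=(p_i+p_j-\ell_im_j)\,\omega_{ij}+\mathbf 1_{\{i,j\le r\}}\,\ell_jm_i\,\omega_{ji}.$$

So $J$ is an orthogonal direct sum of scalars and of the blocks

$$(p_i+p_j)I+\begin{bmatrix}-\xi&\eta\\ \xi&-\eta\end{bmatrix},\qquad \xi=\ell_im_j,\quad\eta=\ell_jm_i,\quad i<j\le r.\tag{7}$$

The block (7) has the eigenvectors $(1,-1)$ and $(\eta,\xi)$, with the distinct eigenvalues $(\ell_i-\ell_j)(m_i-m_j)$ and $p_i+p_j$. The scalars are:

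- $2p_i$ for $i=j\le r$;
- $m_j(\ell_j-\ell_i)$ for $j\le r<i$;
- $\ell_i(m_i-m_j)$ for $i\le r<j$;
- $-\ell_im_j$ for $i,j>r$.

Each zero eigenvalue therefore belongs to a rotation of two basis vectors inside one eigenspace of $A$ or $D$. Conversely, tangent vectors of the orbit lie in $\ker J$.

(ii) Let $x\ge1$ be defined by $x^2=\max(\xi/\eta,\eta/\xi)$, so that $x^2\le\kappa\kappa_D$. The eigenlines of (7) meet at an angle with cosine $\theta=(x^2-1)/\sqrt{2(x^4+1)}$. The identity

$$2(x^4+1)(2x+1)^2-(x^2-1)^2(2x+5)^2=(2x^3-3x^2-6x+1)^2+24(x^2-1)$$

shows that $\theta\le(2x+1)/(2x+5)$. Hence $(1+\theta)/(1-\theta)\le x+\frac32\le L$.

The inner product that makes the two unit eigenvectors orthonormal has eigenvalues $1/(1\pm\theta)$, and (7) is self-adjoint for it. Use it on each block, and use the standard inner product on the remaining coordinates. Multiplying by $1+\max\theta$ gives a suitable $G_*$ at one point of each orbit. The required properties are convex and invariant. We may thus average over the stabilizer of that point and extend along the orbit by the action of $\mathcal G$. ■

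**Theorem 1.** *The Oja-Brockett flow satisfies $K\le\kappa_D(\sqrt\kappa+\frac32)$.*

*Proof.* Put $m:=(L+1)/2$ and $d:=(L-1)/2$, and fix $0<\varepsilon<\frac14$. We first modify $\Psi$ near $\mathcal E$.

In a tubular neighborhood of an orbit $\mathcal O\subset\mathcal E$ write $X=\pi+\zeta$, with $\pi\in\mathcal O$ and $\zeta$ normal to $\mathcal O$. Evaluate $J$ and $G_*$ at $\pi$. Then $W=J\zeta+O(\|\zeta\|^2)$, and Lemma 3(i) shows that $\|W\|$ is comparable to $\|\zeta\|$ near $\mathcal O$. Let

$$q:=\Psi(\mathcal O)+\tfrac12\langle G_*J\zeta,\zeta\rangle .$$

Since $G_*J$ is self-adjoint and annihilates tangent vectors,

$$\nabla q=G_*W+O(\|\zeta\|^2).\tag{8}$$

By (5), $\nabla\Psi=0$ on $\mathcal O$, so $q-\Psi=O(\|\zeta\|^2)$.

For small $\rho>0$ choose a smooth function $\chi(\|\zeta\|)$ with values in $[0,1]$ that equals 1 near $\mathcal O$, vanishes for $\|\zeta\|\ge\rho$, and satisfies $\|\nabla\chi\|\le\rho/\|\zeta\|$. This is possible because $\int_0^\rho \mathrm dx/x$ diverges. Put $f:=\Psi+\chi(q-\Psi)$ near each orbit and $f:=\Psi$ elsewhere. Near the orbits,

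$$\nabla f=(1-\chi)\nabla\Psi+\chi G_*W+O(\rho\|\zeta\|).$$

For sufficiently small $\rho$, (5) and Lemma 1 therefore give, on the whole space,

$$\|\nabla f-mW\|\le(d+\varepsilon)\|W\|.\tag{9}$$

Next, near any point $X_0$ we construct a smooth self-adjoint $G$ with

$$GW=\nabla f,\qquad\|G-mI\|_{\rm op}\le d+2\varepsilon.\tag{10}$$

Suppose $X_0\notin\mathcal E$. By (9) and Lemma 1 there is a constant self-adjoint $G_0$ with $\|G_0-mI\|_{\rm op}\le d+\varepsilon$ such that $R:=\nabla f-G_0W$ vanishes at $X_0$. Take

$$G:=G_0+\frac{R\otimes W+W\otimes R}{\|W\|^2}-\frac{\langle R,W\rangle}{\|W\|^4}\,W\otimes W .$$

Suppose $X_0\in\mathcal E$; compare (Brooks and Maas, 2024) for isolated zeros. Put $G_0:=G_*\circ\pi$. By (8), $R:=\nabla f-G_0W$ vanishes to second order on $\mathcal E$. By Lemma 3(i), suitable components of $W$ are local coordinates transverse to $\mathcal E$. Label the $nk$ entries by a single index. Taylor's formula then gives $R_i=\sum_{j,l}c_{ijl}W_jW_l$ with smooth coefficients $c_{ijl}=c_{ilj}$. Take

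$$G_{ij}:=(G_0)_{ij}+\sum_l(c_{ijl}+c_{jil}-c_{lij})W_l .$$

In both cases the correction is self-adjoint, maps $W$ to $R$, and vanishes at $X_0$. So (10) holds near $X_0$.

The conditions (10) are convex in $G$, so a partition of unity produces a global solution. Its spectrum lies in $[1-2\varepsilon,L+2\varepsilon]$. Letting $\varepsilon\to0$ completes the proof. ■

## 3. Closed Curves and Lower Bounds

Every cost function returns to its initial value along a closed curve, and this restricts the metric. The principle is the elementary half of the duality between cycles and Lyapunov forms (Sullivan, 1976). The task is to find curves that make it sharp.

**Lemma 4.** *If $V$ has a gradient structure of finite distortion $N$, then every closed piecewise $C^1$ curve $X(t)$ satisfies*

$$\oint\langle V,\dot X\rangle\,\mathrm dt\le\frac{N-1}2\oint\big(\|V\|\|\dot X\|-\langle V,\dot X\rangle\big)\,\mathrm dt,\tag{11}$$

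$$\oint\|\dot X+V\|^2\,\mathrm dt\le N\oint\|\dot X-V\|^2\,\mathrm dt.\tag{12}$$

*Proof.* Scale the structure so that $I\le G\le NI$. By (3), $\oint\langle GV,\dot X\rangle\,\mathrm dt=0$. Now (11) follows from $\|G-\frac{N+1}2I\|_{\rm op}\le\frac{N-1}2$. Inequality (12) follows from

$$4\langle GV,\dot X\rangle=\langle G(\dot X+V),\dot X+V\rangle-\langle G(\dot X-V),\dot X-V\rangle .\qquad■$$

From now on $u_1,u_n$ denote orthonormal eigenvectors of $A$ for $\lambda_1,\lambda_n$. If $v,v'$ are orthonormal eigenvectors of $D$, the span of $u_1v^\top,u_1v'^\top,u_nv^\top,u_nv'^\top$ is invariant under (2). It carries the Oja-Brockett flow of the corresponding $2\times2$ matrices. All our curves lie in such a subspace, or in the span of $u_1v^\top,u_nv^\top$.

**Theorem 2.** *The Oja-Brockett flow satisfies*

*(i) $K\ge\frac13\sqrt\kappa$;*

*(ii) $K\ge c\sqrt{\kappa\kappa_D}$, where $c>0$ is an absolute constant.*

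*Proof.* (i) On the plane $X=(xu_1+yu_n)v^\top$ the field is, up to a positive factor,

$$V=\big((1-h)x,\ (s^{-2}-h)y\big),\qquad h:=x^2+s^{-2}y^2 .$$

Consider the curve that runs from the origin up the $y$-axis to $(0,\sqrt s)$, follows the arc $(\sin t,\sqrt s\cos t)$ to $(1,0)$, and returns along the $x$-axis. Along it, the pair $(x^2+y^2,h)$ traverses the triangle with vertices $(0,0)$, $(s,1/s)$, $(1,1)$. Since $V=\frac12\nabla h-\frac12h\nabla(x^2+y^2)$,

$$\oint\langle V,\dot X\rangle\,\mathrm dt=-\frac12\oint h\,\mathrm d(x^2+y^2)=\frac14\Big(s-\frac1s\Big).$$

We now bound the integral on the right of (11). The two axes contribute

$$2s^{-2}\int_1^{\sqrt s}(y^2-1)y\,\mathrm dy\le\frac12\qquad\text{and}\qquad2\int_0^1(1-x^2)x\,\mathrm dx=\frac12 .$$

On the arc,

$$V=(1-s^{-1})\sin t\cos t\;\dot X+Z,\qquad Z:=\big(0,\,-(s-1)s^{-3/2}\cos t\big).$$

By the triangle inequality, the integrand there is at most

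$$\|Z\|\|\dot X\|-\langle Z,\dot X\rangle=\|Z\|\big(\|\dot X\|-\sqrt s\sin t\big)\le\|Z\|\cos t .$$

So the arc contributes at most $\frac\pi4(s-1)s^{-3/2}<\frac12$. Hence (11) gives $N\ge1+\frac13(s-s^{-1})\ge s/3$.

(ii) For $k=1$ this follows from (i), so let $k\ge2$. Apply (12) to the curve $\rho X(\rho^2t)$ and let $\rho\to\infty$. This shows that (12) also holds with $V$ replaced by its cubic part $V_3:=-XDX^\top AX$.

Scale so that $\lambda_1=\mu_1=1$, and use the $2\times2$ subspace belonging to $\mu_1,\mu_k$. In the coordinates $Z=A^{1/2}XD^{1/2}$, the cubic equation and the norm become

$$\dot Z=-ZZ^\top Z,\qquad\|X\|^2=z_{11}^2+\kappa_Dz_{12}^2+\kappa z_{21}^2+\kappa\kappa_Dz_{22}^2.\tag{13}$$

Transposition preserves this equation and interchanges $\kappa$ and $\kappa_D$. We may therefore assume that $q:=(\kappa/\kappa_D)^{1/4}\le1$. Call $\int\|\dot X-V_3\|^2\mathrm dt$ the cost of a path. We build a closed curve from the origin in four stages. All implied constants are absolute.

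1. Raise $z_{12}$ linearly to $q$ in time $q^{-2}$. The cost is $O(\kappa_Dq^4)=O(\kappa)$.
2. Keeping $z_{12}=q$, raise $z_{21}$ linearly to 1 in unit time. On antidiagonal matrices the field (13) is antidiagonal, with entries $-z_{12}^3,-z_{21}^3$. The cost is again $O(\kappa)$.
3. For $0\le t\le t_0$ prescribe $z_{11}=t$, and let the other three entries obey (13). For a small absolute constant $t_0$, the cost is $O(1)$.
4. Follow (13), along which $Z\to0$, and then join $Z$ to the origin by a segment in unit time. If we wait long enough, the cost is at most 1.

In stage 3 we have $z_{21}=1+O(t)$ and

$$\dot z_{12}=-(t^2+z_{12}^2+z_{22}^2)z_{12}-tz_{21}z_{22},\qquad\dot z_{22}=-(z_{21}^2+z_{12}^2+z_{22}^2)z_{22}-tz_{21}z_{12}.$$

Regard this as a linear system for $(z_{12},z_{22})$ with bounded coefficients and initial value $(q,0)$. It gives $z_{12}=q(1+O(t))$ and $z_{22}=O(qt^2)$, and then $\dot z_{22}=-qt(1+O(t))$. For $t_0$ small enough,

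$$\oint\|\dot X+V_3\|^2\,\mathrm dt\ge4\kappa\kappa_D\int_0^{t_0}\dot z_{22}^2\,\mathrm dt\ge\frac{t_0^3}3\,\kappa\kappa_Dq^2=\frac{t_0^3}3\,\kappa\sqrt{\kappa\kappa_D}.$$

The total cost is $O(\kappa)$, so (12) proves the claim. ■

**Remark 1.** No constant metric has distortion below $\kappa$. Indeed, let $g$ be its quadratic form on the plane used in (i). The cubic terms of (3) force $h\,\mathrm dg$ to be closed, so $g$ is a multiple of $h$. The improvement in Theorem 1 therefore requires a metric that varies with $X$.

For $k=1$ the anisotropy, unlike the distortion, is trivial. With $D=1$,

$$\nabla\Big(-\tfrac12e^{-\|x\|^2}x^\top Ax\Big)=-e^{-\|x\|^2}V(x),\tag{14}$$

so that $K_0=1$. This cost is a function of the energy $\|x\|^2-\ln(x^\top Ax)$ of Zhang and Leung (1995). With two units the situation changes. Call a periodic $C^1$ curve a *$\delta$-cycle* if $V\ne0$ along it and

$$\|\dot X-V(X)\|\le\delta\|V(X)\|.\tag{15}$$

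For $\delta\ge1$, every constant curve outside $\mathcal E$ is a $\delta$-cycle. Put $L_0:=s+1-s^{-1}$.

**Proposition 2.** *Let $k\ge2$.*

*(i) If $D$ has a repeated eigenvalue, then (2) has a $\delta$-cycle for every $\delta>\vartheta(L_0)$.*

*(ii) For every $D$ there is a constant $C_D$ such that, for all $n$ and $A$, (2) has a $\delta$-cycle with $\delta=C_D\kappa^{-1/4}$.*

*Proof.* (i) We may assume $s>1$. Use the $2\times2$ subspace belonging to the repeated eigenvalue, scaled so that this eigenvalue is 1, $\lambda_1=s$ and $\lambda_n=1/s$. There the flow is (1). In the orthonormal basis proportional to $u_1+su_n$, $su_1-u_n$, the entries of $A$ satisfy

$$\beta:=\frac{a_{11}}{a_{12}}=\frac{2s}{s^2-1}.$$

For $X_0=\operatorname{diag}(\sigma,1)$ with $\sigma>0$, $\sigma\ne1$, and $\Omega=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, we have

$$V(X_0)=(1-\sigma^2)a_{12}\begin{bmatrix}\beta\sigma&1\\0&0\end{bmatrix},\qquad X_0\Omega=\begin{bmatrix}0&\sigma\\-1&0\end{bmatrix}.$$

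The lines spanned by these matrices meet at an angle with cosine

$$\theta=\frac{\sigma}{\sqrt{(1+\sigma^2)(1+\beta^2\sigma^2)}}.$$

Let $\omega X_0\Omega$ be the orthogonal projection of $V(X_0)$ onto the second line. Since (1) is invariant under rotations from the right, $X_0e^{t\omega\Omega}$ is a $\delta$-cycle with $\delta=\sqrt{1-\theta^2}$. As $\sigma^2\to1/\beta$,

$$\theta\to\frac1{1+\beta}=\frac{L_0-1}{L_0+1},\qquad\delta\to\vartheta(L_0).$$

(ii) Since $\vartheta(L_0)<2\kappa^{-1/4}$, we may assume by (i) that $D$ has distinct eigenvalues. We may also assume that $\varepsilon:=\kappa^{-1/4}$ is small in terms of $D$. Use a $2\times2$ subspace on which, after scaling, $A=\operatorname{diag}(1,\varepsilon^4)$ and $D=\operatorname{diag}(1,1-\gamma)$ with $0<\gamma<1$. Below, constants depend only on $\gamma$.

Let $x,y\in\mathbb R^2$ be the rows of $XD^{1/2}$. This change of coordinates alters norms by bounded factors, and (2) becomes

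$$\dot x=Dx-\|x\|^2x-\varepsilon^4\langle x,y\rangle y,\qquad\dot y=\varepsilon^4Dy-\langle x,y\rangle x-\varepsilon^4\|y\|^2y .$$

Define the periodic functions

$$q:=\cos(\sqrt\gamma\,t),\qquad z:=-\dot q,\qquad\varphi:=z-q .$$

They satisfy $\dot\varphi+\gamma\varphi=(1+\gamma)z$. Choose the constant $\nu$ so that $\nu z^2-1-z\varphi$ has mean zero, and let $\psi$ be a primitive of this function. Consider the periodic curve

$$x=(1,\ \varepsilon\varphi),\qquad y=(q,\ \varepsilon^{-1}+\varepsilon\psi).$$

Along it $\langle x,y\rangle=z+O(\varepsilon^2)$. In the coordinates $(x_1,x_2,y_1,y_2)$ we obtain

$$V=\big(0,\ -\varepsilon\gamma\varphi,\ -z,\ -\varepsilon(1+z\varphi)\big)+O(\varepsilon^2),$$

$$\dot X-V=\varepsilon\big(0,\ (1+\gamma)z,\ 0,\ \nu z^2\big)+O(\varepsilon^2).$$

Thus $\|\dot X-V\|\le C\varepsilon(|z|+\varepsilon)$. At each time, either $|z\varphi|\le\frac12$ or $|z|$ exceeds a positive constant. The last two components of $V$ therefore give $\|V\|\ge c'(|z|+\varepsilon)$ with $c'>0$, for small $\varepsilon$. So (15) holds with $\delta=O(\varepsilon)$. ■

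**Theorem 3.** *Let $k\ge2$. Then $K_0\ge c_D\sqrt\kappa$ for (2), where $c_D>0$ depends only on $D$. If $D$ has a repeated eigenvalue, then $K_0\ge L_0$. In particular, Oja's flow (1) satisfies*

$$\sqrt\kappa+1-\frac1{\sqrt\kappa}\le K_0\le K\le\sqrt\kappa+\frac32 .$$

*Proof.* Take a gradient structure of finite anisotropy $N$. Along any curve satisfying (15), Lemma 1 gives

$$\frac{\mathrm d}{\mathrm dt}f(X)\le-\big(\vartheta(N)-\delta\big)\|\nabla f\|\|V\|.\tag{16}$$

A $\delta$-cycle therefore forces $\delta\ge\vartheta(N)\ge N^{-1/2}$. Now apply Proposition 2 and Theorem 1. ■

## 4. Hessians and Other Principal Component Flows

Differentiating (3) at an equilibrium gives $\operatorname{Hess}f=-G\,\mathrm dV$. Hence $\mathrm dV$ is self-adjoint for the metric there, and so is its restriction to any invariant plane. This yields three further obstructions.

The first concerns dependence on the data. The metric in (14) does not involve $A$, and this is special to one unit.

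**Proposition 3.** *If $k\ge2$ and $D$ is fixed, no single Riemannian metric on $\mathbb R^{n\times k}$ makes (2) a gradient flow for all positive definite $A$.*

*Proof.* Take two matrices $A$ with common orthonormal eigenvectors $u,u'$ and different ratios of the corresponding eigenvalues. Both flows have the equilibrium $uv^\top+u'v'^\top$. In the block (7), self-adjointness makes $(1,-1)$ orthogonal to $(\eta,\xi)$ in the metric. The two matrices give linearly independent vectors $(\eta,\xi)$. So $(1,-1)$ would be orthogonal to itself. ■

Next consider the weighted subspace flow of Oja *et al.* (1992),

$$\dot X=AX-XX^\top AXD.\tag{17}$$

Yoshizawa *et al.* (2001) gave the cost function $\frac14\operatorname{tr}((X^\top AX)^2)-\frac12\operatorname{tr}(A^2XD^{-1}X^\top)$ for it. It satisfies (3) with $G\Omega=A\Omega D^{-1}$, which has distortion $\kappa\kappa_D$. For weights such as $D=\operatorname{diag}(1,2,\dots,k)$, $k\ge2$, this order in $\kappa$ is optimal.

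**Theorem 4.** *If two eigenvalues of $D$ have ratio 2, then the flow (17) satisfies $\kappa/4\le K_0\le K\le\kappa\kappa_D$.*

*Proof.* Scale $A$ so that $\lambda_n=1$, and let $Dv=\mu v$, $Dv'=2\mu v'$. At the equilibrium

$$\mu^{-1/2}u_1v^\top+(2\mu)^{-1/2}u_nv'^\top,$$

the linearization preserves the plane with orthonormal basis $u_1v'^\top,u_nv^\top$. It acts there by

$$\begin{bmatrix}-\kappa-1&-\sqrt2\\-\kappa/\sqrt2&-\kappa+\frac12\end{bmatrix}.$$

Let $(g_{ij})$ be the metric on this plane. Self-adjointness means that $\kappa g_{22}=2g_{11}-\frac3{\sqrt2}g_{12}$. We have $g_{22}\ge\lambda_{\min}(G)$, $g_{11}\le\lambda_{\max}(G)$ and $|g_{12}|\le\frac12\lambda_{\max}(G)$. Hence $\kappa\lambda_{\min}(G)\le4\lambda_{\max}(G)$. ■

Finally, the gradient approach does not extend to all instances of the flow of Sanger (1989), whose columns obey

$$\dot x_j=Ax_j-\sum_{i\le j}x_ix_i^\top Ax_j .$$

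**Proposition 4.** *If $k\ge2$ and two eigenvalues of $A$ have ratio 2, then Sanger's flow has no gradient structure on $\mathbb R^{n\times k}$.*

*Proof.* Let $u,u'$ be unit vectors with $Au=2\lambda u$ and $Au'=\lambda u'$. At the equilibrium $(u,u',0,\dots,0)$, the variations $x_1=u+\xi u'$, $x_2=u'+\eta u$ form an invariant plane of the linearization. On it, $\dot\xi=-\lambda\xi$ and $\dot\eta=-\lambda\xi-\lambda\eta$. This is a nontrivial Jordan block, which is not self-adjoint for any inner product. ■

## 5. Relative Errors and Global Convergence

We return to (2). Let $\delta_*$ be the supremum of all $\delta$ such that every $C^1$ curve on $[0,\infty)$ satisfying (15) converges to a single equilibrium of (2). Applied to the metric of Yoshizawa *et al.* (2001), the argument below gives $\delta_*\ge\vartheta(\kappa\kappa_D)$, which has order $\kappa^{-1/2}$. The cost function $\Psi$ gives the correct order.

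**Theorem 5.** *For every $k$ we have $\delta_*\ge\vartheta\big(\kappa_D(\sqrt\kappa+\frac32)\big)$. If $k\ge2$, then $\delta_*\le C_D\kappa^{-1/4}$. For Oja's flow (1) with $k\ge2$,*

$$\delta_*=2\kappa^{-1/4}\big(1+O(\kappa^{-1/2})\big),$$

*uniformly in $n$, $k$ and $A$.*

*Proof.* Let $\delta<\vartheta(L)$ and let $X(t)$ satisfy (15). Then $\|\dot X\|\le2\|V\|$. As in (16), inequality (5) yields

$$\frac{\mathrm d}{\mathrm dt}\Psi(X)\le-\big(\vartheta(L)-\delta\big)\|\nabla\Psi\|\|V\|\le-\tfrac12\big(\vartheta(L)-\delta\big)\|\nabla\Psi\|\|\dot X\|.\tag{18}$$

By Proposition 1 the curve is bounded. By (5) and Lemma 1, $\|\nabla\Psi\|\ge\|V\|$. Hence the derivative in (18) vanishes only where $V=0$, and there $\dot X=0$.

We use the following form of Łojasiewicz's theorem (Absil *et al.*, 2005, Theorem 2.2). Let $\Psi$ be real analytic and let $X(t)$ be a bounded $C^1$ curve. Suppose that $\frac{\mathrm d}{\mathrm dt}\Psi\le-c\|\nabla\Psi\|\|\dot X\|$ for some $c>0$, and that $\frac{\mathrm d}{\mathrm dt}\Psi=0$ implies $\dot X=0$. Then $X(t)$ converges.

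So our curve converges. Its limit is an equilibrium, because (18) gives $\int_0^\infty\|V\|^2\mathrm dt<\infty$.

Conversely, a $\delta$-cycle does not converge to an equilibrium, so Proposition 2 gives the upper bounds. For (1) with $k\ge2$ we obtain

$$\vartheta\big(\sqrt\kappa+\tfrac32\big)\le\delta_*\le\vartheta\big(\sqrt\kappa+1-\kappa^{-1/2}\big),$$

and the asymptotic formula follows. ■
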